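# Rate Optimal Principal Component Analysis for High Dimensional Spatial Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Images and climate fields are compressed by projecting them onto $q$ principal components, and $q$ can far exceed the number $n$ of training fields. We determine the minimax excess reconstruction error when the covariance matrix is block bandable on a grid of $p$ sites and $q$ is proportional to $p$. The rate is an explicit sum. It is exact up to constants for every grid shape, every sample size and every profile of eigenvalue gaps, including the case of no gap. When the eigenvalues have a bounded density, diagonalizing a tapered sample covariance matrix misses this rate by a power of $n$, for every window of at most $n$ sites. The rate is attained in polynomial time by an iterated estimator that widens the taper for eigenvectors close to the cutoff. This estimator needs no knowledge of the spectrum, and validation adapts it to unknown decay rates.

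**Keywords:** high-dimensional statistics, spatial covariance, principal component analysis, minimax rates

## 1. Introduction

If distant variables are weakly correlated, a covariance matrix can be estimated from far fewer samples than variables. Bickel and Levina (2008) showed this for variables on a line, and Cai et al. (2010) proved that tapering is minimax optimal there. Lattices and continuous domains are treated by Cai and Yuan (2016), Li et al. (2017), Al-Ghattas et al. (2024) and Sun et al. (2026). All of these results measure the error in a matrix norm.

The matrix is seldom the final product. Li et al. (2017) use their double tapering estimator to compress images with $p=4096$ pixels, keeping $q=1000$ components learned from $n=160$ images. It reconstructs new images better than the sample covariance does. Their experiment raises two questions. How well can such a projection be learned? Is diagonalizing a tapered covariance matrix the best way to learn it?

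The theory of principal component analysis (PCA) does not answer these questions. Blanchard et al. (2007), Reiß and Wahl (2020) and Milbradt and Wahl (2019) bound the reconstruction error of ordinary sample PCA, which supplies at most $n$ informative components. Minimax theory for sparse PCA assumes sparse eigenvectors and an eigenvalue gap (Cai et al., 2013; Vu and Lei, 2013). A spatial field may have eigenvectors spread over the whole grid, and its typical gaps are $O(1/p)$. Without a gap, a squared Frobenius error of $\varepsilon^2$ per site guarantees only an excess reconstruction error of $O(\varepsilon)$ per site.

We answer both questions, on grids of any dimension. Corollary 6 gives the minimax rate for an arbitrary profile of gaps around the $q$th eigenvalue, with no logarithmic loss. Theorem 8 shows that tapering followed by PCA is suboptimal. For example, consider a planar grid with inverse-square decay of covariances and a bounded density of eigenvalues. The Frobenius bound gives an excess error of $n^{-1/4}$ per site. Tapering followed by PCA has worst-case error at least of order $n^{-2/5}$. The minimax rate is $n^{-1/2}\log n$.

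The reason is that the difficult decisions concern the few eigenvectors near the cutoff. If these are spread over many sites, projecting onto them removes most of the noise in the sample covariance, but it need not remove the tapering bias. They therefore need a wider taper than the other eigenvectors. Our estimator finds these eigenvectors and their tapers by iteration.

Two ingredients have precedents. The gap profile is analogous to the margin condition in classification (Mammen and Tsybakov, 1999; Audibert and Tsybakov, 2007). Different tapers for fixed spatial wavebands are used in data assimilation (Buehner and Shlyaeva, 2015), whereas our bands are learned. Lee et al. (2021) also modify the taper for a specific target, the conditional mean operator.

## 2. Block Bandable Principal Component Estimation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\circ$ for the entrywise product. We put $|A|=(A^\top A)^{1/2}$. For symmetric $A$, the matrices $A_+$ and $A_-$ are its positive and negative parts. Unless stated otherwise, the constants $c,C$ and those in $\lesssim,\asymp$ depend only on the dimension $d$ and the decay rates.

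### 2.1. Block Bandable Covariance and Reconstruction Error

The sites $x,y$ form a $p_1\times\dots\times p_d$ grid with $p$ points. Fix decay rates $\alpha_1,\dots,\alpha_d>0$ such that
$$\theta=\sum_{s=1}^d 1/\alpha_s<2 .$$
Define
$$a_{xy}=\Big(1\vee\max_s|x_s-y_s|^{\alpha_s}\Big)^{-1},\qquad 
\mathscr B_\alpha=\{\Sigma:\ 0\preceq\Sigma\preceq I,\ |\sigma_{xy}|\le a_{xy}\text{ for all }x,y\}. \tag{1}$$
No stationarity is assumed. For $d=1$ this is the usual entrywise bandable class. For $d=2$ it has the block bandable decay of Li et al. (2017), imposed on all pairs of sites, and their assumption $\alpha_1,\alpha_2>1$ implies $\theta<2$. They bound the eigenvalues of the blocks rather than those of $\Sigma$. Boundedness of $\|\Sigma\|$ follows from the decay when $\theta<1$ and is an additional assumption otherwise.

We observe $n$ independent copies of $X\sim N(0,\Sigma)$. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $u_i$. Fix $1\le q<p$, and let $P^*$ project onto $u_1,\dots,u_q$. The *excess reconstruction error* of an orthogonal projection $P$ of rank $q$ is
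$$\mathcal E(P)=\mathbb E\|X-PX\|^2-\mathbb E\|X-P^*X\|^2=\langle\Sigma,P^*-P\rangle .$$
Since $\operatorname{tr}(P^*-P)=0$, we may replace $\Sigma$ by $\Sigma-\mu I$. As in Reiß and Wahl (2020), this gives, for every $\mu\in[\lambda_{q+1},\lambda_q]$,
$$\mathcal E(P)=\sum_i|\lambda_i-\mu|\,\|(P-P^*)u_i\|^2. \tag{2}$$

The *depth* of an index is $j(i)=q+1-i$ for $i\le q$, and $j(i)=i-q$ for $i>q$. A *gap profile* is any sequence $0\le g_1\le\dots\le g_p\le1$. Our parameter space is
$$\mathscr B_\alpha(q,g)=\{\Sigma\in\mathscr B_\alpha:\ \text{for some }\mu\in[\lambda_{q+1},\lambda_q],\ |\lambda_i-\mu|\ge g_{j(i)}\text{ for all }i\}.$$
The zero profile imposes no restriction. A constant profile is the usual gap condition.

To state the rate, let $N(u)=\prod_s(p_s\wedge u^{1/\alpha_s})$ for $u\ge1$. Up to constants, this counts the sites $y$ with $a_{xy}\ge1/u$. Put
$$\varepsilon_j^2(n)=\frac1n\min\Big\{j,\ n,\ \max_{1\le V\le p/j}\frac{N(V\sqrt n)}{V}\Big\},\qquad 
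R_n(g)=\sum_{j=1}^p\frac{\varepsilon_j^2(n)}{g_j+\varepsilon_j(n)} . \tag{3}$$
The function $N$ is nondecreasing, and $N(tu)\le t^\theta N(u)$ for $t\ge1$. Consequently,
$$n^{-1/2}\le\varepsilon_j(n)\le1,\qquad \varepsilon_j(n)\asymp\varepsilon_{j'}(n)\ \text{ if }j\asymp j',\qquad R_m(g)\le\frac nmR_n(g)\ \text{ if }m\le n. \tag{4}$$

### 2.2. Iterated Tapering Estimation

Let $S$ be the average of $XX^\top$ over $m$ observations. For an orthogonal projection $P$, define
$$W^P_{xy}=\mathbf 1\{m\,a_{xy}^2\ge P_{xx}P_{yy}\},\qquad S_P=\operatorname{clip}\big(P(W^P\circ S)P\big), \tag{5}$$
where $\operatorname{clip}$ truncates the eigenvalues to $[0,1]$. For $P=I$ the mask $W^P$ is ordinary banding in each direction. It becomes wider where the leverages $P_{xx}$ are small.

The *windows* around the cutoff are
$$J_\ell=\{i:\ j(i)<2^{\ell+1}\},\qquad \ell=0,\dots,\lfloor\log_2p\rfloor .$$
They are nested, $|J_\ell|\asymp2^\ell$, and the last one contains every index.

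Split the data into batches of sizes $1,2,4,\dots$, taking as many complete batches as possible. Start from any ordered orthonormal basis $v_1,\dots,v_p$, and perform the following round with each batch in turn.

1. For each $\ell$, let $P_\ell$ project onto $\{v_i:i\in J_\ell\}$, and compute $S_{P_\ell}$ from the batch.
2. Define the symmetric matrix $\hat\Sigma$ by $v_i^\top\hat\Sigma v_k=v_i^\top S_{P_\ell}v_k$, where $J_\ell$ is the first window containing both $i$ and $k$.
3. Replace the basis by the eigenvectors of $\hat\Sigma$, in decreasing order of eigenvalue.

Ties are broken by a fixed measurable rule. The *iterated tapering estimator* $\hat P$ projects onto the first $q$ vectors of the final basis. It uses neither $g$ nor $\mu$. Beyond forming the sample covariances, it requires $O(\log n\log p)$ matrix products and eigendecompositions.

## 3. Statistical Error

We first bound the risk of $\hat P$ and then prove a matching lower bound. Both bounds are nonasymptotic.

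### 3.1. Upper Bound

The first lemma controls the error within one window.

**Lemma 1** *For $\Sigma\in\mathscr B_\alpha$ and a fixed orthogonal projection $P$ of rank $r\ge1$,*
$$\mathbb E\|S_P-P\Sigma P\|_F^2\lesssim r\,\varepsilon_r^2(m).$$

**Proof** Both $S_P$ and $P\Sigma P$ lie between $0$ and $P$, so the squared error is at most $r$. Clipping is the Frobenius projection onto a convex set containing $P\Sigma P$. We may therefore ignore it in proving the other two bounds required by (3).

Write $W=W^P$ and $\rho_x=P_{xx}$. The squared bias is at most $\sum_{x,y}(1-W_{xy})a_{xy}^2$. For any matrix $F$, we have $\operatorname{Var}(X^\top FX)\le2\|F\|_F^2$. If $(v_i)$ is an orthonormal basis of the range of $P$, the total variance is thus at most
$$\frac2m\sum_{i,k}\|W\circ v_iv_k^\top\|_F^2=\frac2m\sum_{x,y}W_{xy}\rho_x\rho_y .$$
Hence the risk is at most
$$2\sum_{x,y}\min\{\rho_x\rho_y/m,\ a_{xy}^2\}. \tag{6}$$
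This is at most $2r^2/m$, because $\sum_x\rho_x=r$.

For the last bound, $\theta<2$ gives, for $0<t\le1$,
$$\sum_y\min\{t^2,a_{xy}^2\}\le3^d\int_0^t2sN(1/s)\,ds\lesssim t^2N(1/t).$$
Put $\bar\rho_x=\rho_x\vee(r/p)$, and use $\rho_x\rho_y\le\bar\rho_x^2\vee\bar\rho_y^2$. Then (6) is at most
$$\frac Cm\sum_x\bar\rho_x^2N(\sqrt m/\bar\rho_x)\le\frac Cm\Big(\sum_x\bar\rho_x\Big)\max_{1\le V\le p/r}\frac{N(V\sqrt m)}V .$$
Finally, $\sum_x\bar\rho_x\le2r$. ∎

Taking $P=I$ gives a squared Frobenius risk of $O(n^{\theta/2-1})$ per site on the class (1). On large grids this is smaller than the rate stated in Corollary 7 of Li et al. (2017), whose bounds we do not use.

The windows are built from estimated eigenvectors, some of which may be badly wrong. To control their effect we use the signed square root $\psi(t)=\operatorname{sign}(t)\sqrt{|t|}$. We need the inequalities
$$\|F^{1/2}-G^{1/2}\|_F^2\le\|F-G\|_1\quad(F,G\succeq0),\qquad \big\||F|-|G|\big\|_F^2\le2\|F-G\|_F^2\quad(\text{all square }F,G), \tag{7}$$
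due respectively to Powers and Størmer (1970) and Araki and Yamagami (1981). The case $Y=0$ of the next lemma is the known Hölder continuity of the noncommutative Mazur map (Ricard, 2015).

**Lemma 2 (Perturbation of the signed square root)** *Let $A$ and $M$ be symmetric, let $H=|A|^{1/2}$, and let $B=A+HY+Y^\top H+M$. Then, with an absolute constant $C$,*
$$\|\psi(B)-\psi(A)\|_F^2\le C\big(\|Y\|_F^2+\|M\|_1\big).$$

**Proof** Let $P$ and $P'$ project onto the positive eigenspaces of $A$ and $B$, and put
$$e=\langle B-A,P'-P\rangle=\langle B_+,I-P\rangle+\langle B_-,P\rangle+\langle A_+,I-P'\rangle+\langle A_-,P'\rangle .$$
All four terms are nonnegative, and the last two sum to $\|H(P'-P)\|_F^2$. Since $\|P'-P\|\le1$, the formula for $B-A$ gives $e\le2\|Y\|_F\sqrt e+\|M\|_1$. Thus $e\le4\|Y\|_F^2+2\|M\|_1$.

Let $F=A_+^{1/2}+YP$. Then
$$PB_+P=PBP+PB_-P=F^\top F+P(M+B_--Y^\top Y)P .$$
Since $(PB_+P)^{1/2}=|B_+^{1/2}P|$, the inequalities (7) give
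$$\begin{aligned}
\|B_+^{1/2}-(PB_+P)^{1/2}\|_F^2&\le2\|B_+^{1/2}(I-P)\|_F^2\le2e,\\
\|(PB_+P)^{1/2}-|F|\|_F^2&\le\|M\|_1+e+\|Y\|_F^2,\\
\||F|-A_+^{1/2}\|_F^2&\le2\|Y\|_F^2 .
\end{aligned}$$
The triangle inequality now bounds $\|B_+^{1/2}-A_+^{1/2}\|_F$. The same argument applied to $-A$ and $-B$ handles the negative parts, and $\psi(A)=A_+^{1/2}-A_-^{1/2}$. ∎

These lemmas imply that each round reduces the inherited error by a constant factor and adds a new error of order $R_m(g)$. This leads to the following theorem, proved in Appendix A.

**Theorem 3 (Upper Bound)** *For every grid, every $n$ and $q$, and every gap profile $g$, the iterated tapering estimator satisfies*
$$\sup_{\Sigma\in\mathscr B_\alpha(q,g)}\mathbb E\,\mathcal E(\hat P)\le CR_n(g).$$

Normality enters this bound only through $\operatorname{Var}(X^\top FX)\lesssim\|F\|_F^2$.

### 3.2. Lower Bound

We construct one prior that is difficult at all depths simultaneously. Write $q_*=q\wedge(p-q)$. Assume that $p\ge2^{d+3}$ and $g_p\le c_0$, where $c_0\le1/8$ is a sufficiently small constant.

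**Cells.** Take a subgrid whose sides are the largest powers of two not exceeding the $p_s$. It has $p'\ge2^{-d}p$ sites. Starting from single sites, repeatedly merge boxes in pairs. At each step, among the side lengths $b_s$ that can still be doubled, double one with the smallest $b_s^{\alpha_s}$. This gives nested partitions into *cells* of volume $L=1,2,4,\dots,p'$.

Let $D_L=\max_sb_s^{\alpha_s}$ for the cells of volume $L$. Two sites in such a cell satisfy $a_{xy}\ge1/D_L$. We claim that, for $u\ge1$,
$$L\lesssim N(u)\quad\Longrightarrow\quad D_L\lesssim u. \tag{8}$$
By the merging rule, each side is either maximal or satisfies $b_s^{\alpha_s}\gtrsim D_L$. Hence $L\ge cN(D_L)$. If $L\lesssim N(u)$, going back a bounded number of steps reaches a volume $L'$ with $L'<cN(u)$ or $L'=1$. In both cases $D_{L'}\le u$. Each step changes $D_L$ by a bounded factor, so (8) follows.

Number the cells from zero so that cells $2i$ and $2i+1$ merge into cell $i$. For $V\ge2$, the Haar vector $\phi_{V,i}$ equals $\pm V^{-1/2}$ on the two halves of cell $i$ of volume $V$, and vanishes elsewhere. These vectors are orthonormal.

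**The prior.** Consider each level $j=1,2,4,\dots$ with $2j-1\le q_*$ and $8j\le p'$. Let $V_j^*$ attain the maximum in (3). Choose a power of two $V_j\asymp V_j^*$ in $[2,p'/(4j)]$, and let $h_j$ be the largest power of two not exceeding $n\varepsilon_j^2(n)$.

Divide the vectors $\phi_{V_j,i}$, $2j\le i<4j$, into $j/h_j$ consecutive groups of size $2h_j$. We define $\Sigma=I/2+A$, where $A$ acts on each group by
$$A_Z=\begin{pmatrix}GI_h&\eta Z\\ \eta Z^\top&-GI_h\end{pmatrix},\qquad h=h_j,\quad G=g_{2j-1},\quad\eta=\kappa/\sqrt n . \tag{9}$$
Independently for each group, $Z$ is uniform on
$$\mathcal Z_h=\{Z\in\{\pm1\}^{h\times h}:\ \|Z\|\le K\sqrt h\}.$$
Here $K$ is a large absolute constant and $\kappa\le1/(8K)$ is a small constant.

Let $\bar V=\max_jV_j$. Complete the chosen vectors to an orthonormal basis using the other Haar vectors of volume at most $\bar V$, the normalized indicators of the cells of volume $\bar V$, and the coordinate vectors outside the subgrid. Make these remaining vectors eigenvectors of $A$ with eigenvalues $\pm g_p$. Choose the signs so that, counting $h$ of each sign per group, there are $q$ plus signs in total.

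**Membership in the class.** Since $h\le n$, we have $\|A\|\le1/4$. The eigenvalues of (9) are $\pm(G^2+\eta^2s_i^2)^{1/2}$, where $s_i$ are the singular values of $Z$. Thus level $j$ supplies $j$ eigenvalues on each side of zero, all at distance at least $g_{2j-1}$. The lower levels supply $j-1$ on each side. The gap condition therefore holds with $\mu=1/2$.

It remains to bound $A_{xy}$ for $x\ne y$. We treat separately the terms $\eta Z$ and the part that is diagonal in our basis.

A group at level $j$ occupies a cell of volume $2h_jV_j\lesssim N(V_j^*\sqrt n)$. By (8), $a_{xy}\gtrsim1/(V_j\sqrt n)$ within that cell. Its terms $\eta Z$ contribute at most $\kappa/(V_j\sqrt n)$ to $|A_{xy}|$. Groups with the same value of $V_j$ have disjoint supports. Summing a geometric series over these values bounds the total contribution by $C\kappa a_{xy}$.

The diagonal part contributes only if the smallest cell containing $x$ and $y$ has volume $U\le\bar V$, and then it contributes at most $3c_0/U$. The function $t\mapsto\log N(e^t)$ is concave and vanishes at zero. Together with the maximality of $V_j^*$, this gives
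$$N(V_j^*)\ge N(V_j^*\sqrt n)/N(\sqrt n)\ge V_j^*,$$
and hence $N(u)\ge u$ on $[1,V_j^*]$. Thus $U\lesssim N(U)$, and (8) gives $a_{xy}\gtrsim1/U$.

For small $c_0$ and $\kappa$, every matrix in the prior therefore belongs to $\mathscr B_\alpha(q,g)$. The next lemma, proved in Appendix B, gives the cost of one group.

**Lemma 4** *There are absolute constants $K\ge2$ and $\kappa_0>0$ such that the following holds for $0<\kappa\le\kappa_0$, $0\le G\le1/8$ and $h\le n$. Draw $Z$ uniformly from $\mathcal Z_h$, and observe $n$ samples from $N(0,I/2+A_Z)$. Let $\bar Z$ be the posterior mean and $e=\kappa\sqrt{h/n}$. Then*
$$\mathbb E\operatorname{tr}(A_Z)_+-\mathbb E\operatorname{tr}(A_{\bar Z})_+\ge\frac{h\,e^2}{2K(G+e)} .$$

**Theorem 5 (Lower Bound)** *If $p\ge2^{d+3}$ and $g_p\le c_0$, then*
$$\inf_{\tilde P}\sup_{\Sigma\in\mathscr B_\alpha(q,g)}\mathbb E\,\mathcal E(\tilde P)\gtrsim\sum_{j\le q_*}\frac{\varepsilon_j^2(n)}{g_j+\varepsilon_j(n)},$$
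*where the infimum is over all estimators whose values are orthogonal projections of rank $q$.*

**Proof** Under the prior, $\mathcal E(\tilde P)=\operatorname{tr}A_+-\langle A,\tilde P\rangle$. If $\bar A$ is the posterior mean of $A$, then
$$\mathbb E\langle A,\tilde P\rangle=\mathbb E\langle\bar A,\tilde P\rangle\le\mathbb E\operatorname{tr}\bar A_+ .$$
Different groups have independent parameters and independent data, so Lemma 4 applies to each one. The Bayes risk is therefore at least
$$c\sum_{\text{levels }j}\frac{j\,\varepsilon_j^2(n)}{g_{2j-1}+\varepsilon_j(n)} .$$
By (4) and the monotonicity of $g$, level $j$ accounts for the terms with indices $2j-1,\dots,4j-2$ in the claimed sum. The last level has $j\asymp q_*$, so it also accounts for any remaining terms. ∎

When $q_*\asymp p$, the same monotonicity argument shows that the terms with $j>q_*$ change the sum by at most a constant factor. This gives our main result.

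**Corollary 6** *Let $p\ge2^{d+3}$ and $\delta p\le q\le(1-\delta)p$. For every grid shape, every $n$, and every gap profile with $g_p\le c_0$,*
$$\boxed{\ \inf_{\tilde P}\sup_{\Sigma\in\mathscr B_\alpha(q,g)}\mathbb E\,\mathcal E(\tilde P)\ \asymp\ \sum_{j=1}^p\frac{\varepsilon_j^2(n)}{g_j+\varepsilon_j(n)}\ }$$
*with constants depending only on $d$, $\alpha$ and $\delta$. The iterated tapering estimator attains this rate for all these profiles simultaneously.*

## 4. Consequences for Compression

### 4.1. Spectra without a Gap

The profile $g_j=c_0(j/p)^{1/\gamma}$ allows a fraction of order $t^\gamma$ of the eigenvalues to lie within distance $t$ of the cutoff. The case $\gamma=1$ corresponds to a bounded density of eigenvalues there. We call a grid *large* if all $p_s\ge n^C$, for a sufficiently large $C=C(d,\alpha,\gamma)$.

**Corollary 7** *Let $\gamma>0$, $\vartheta=(\theta-1)_+$, $n\ge2$ and $p/5\le q\le4p/5$. On a large grid, the minimax value of $\mathbb E\,\mathcal E/p$ for this profile is, up to constants depending also on $\gamma$,*
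$$\begin{cases}
n^{-(1-\theta/2)(1+\gamma)/(2+\gamma\vartheta)},&\gamma(1-\vartheta)<1,\\
n^{-(1-\theta/2)}\log n,&\gamma(1-\vartheta)=1,\\
n^{-(1-\theta/2)},&\gamma(1-\vartheta)>1.
\end{cases}$$

**Proof** Put $\varepsilon^2=n^{\theta/2-1}$ and $t_*=\varepsilon^{2\gamma/(2+\gamma\vartheta)}$. We always have $\varepsilon_j^2(n)\le\varepsilon^2(j/p)^{-\vartheta}$. For $j\ge t_*p$ on a large grid, equality holds and $g_j\gtrsim\varepsilon_j(n)$. These indices contribute a quantity of order
$$\varepsilon^2\int_{t_*}^1t^{-\vartheta-1/\gamma}\,dt$$
to $R_n(g)/p$. The other indices contribute at most $\int_0^{t_*}\varepsilon t^{-\vartheta/2}dt\asymp t_*^{1+1/\gamma}$, which is of no larger order. Evaluating the first integral gives the result. ∎

### 4.2. Comparison with Double Tapering

Let $\omega$ be nonincreasing, equal to one on $[0,1/2]$, and equal to zero on $(1,\infty)$. For deterministic bandwidths $w_s\ge1$, let $P_w$ project onto the $q$ leading eigenvectors of
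$$T=W\circ S,\qquad W_{xy}=\prod_s\omega(|x_s-y_s|/w_s),$$
where $S$ uses all $n$ samples. For $d=2$ this is the method of Li et al. (2017). We allow every window of volume $w=\prod_sw_s\le n$. On a large grid, wider windows are not even consistent in the Frobenius norm per site.

**Theorem 8** *In the setting of Corollary 7 with $\gamma=1$, for all sufficiently large $n$ and all such bandwidths,*
$$\sup_{\Sigma\in\mathscr B_\alpha(q,g)}\frac1p\,\mathbb E\,\mathcal E(P_w)\gtrsim n^{-\tau},\qquad
\tau=\begin{cases}(2-2\theta)/(2-\theta),&\theta\le1/2,\\ (4-2\theta)/(4+\theta),&\theta\ge1/2.\end{cases}$$

The proof is in Appendix C. By Corollary 7, the minimax exponent is $1-\theta/2$ for $\theta\le1$ and $(2-\theta)/(1+\theta)$ for $\theta>1$. It is strictly larger than $\tau$ for every $\theta\in(0,2)$. Some planar examples follow.

| $\alpha_1=\alpha_2$ | Minimax rate per site | Lower bound for tapering and PCA |
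|---|---|---|
| $4$ | $n^{-3/4}\log n$ | $n^{-2/3}$ |
| $2$ | $n^{-1/2}\log n$ | $n^{-2/5}$ |
| $3/2$ | $n^{-2/7}$ | $n^{-1/4}$ |

### 4.3. Unknown Decay Rates and Unspecified Rank

**Proposition 9** *Suppose that $n\ge2$, $p\ge\sqrt n$, and $\alpha$ lies in a known compact subset of $\{\theta<2\}$. Then a polynomial-time estimator that does not know $\alpha$ satisfies the bound of Theorem 3, with a constant depending on that subset.*

**Proof** Take a net of mesh $1/\log(np)$, with $O(\log^d(np))$ points. For each point $b$, compute $\hat P_b$ from the first half of the data. Select the point $\hat b$ maximizing $\langle S',\hat P_b\rangle$, where $S'$ is computed from the second half.

At the net point $b_0$ nearest to $\alpha$, the quantities $a_{xy}$ and $\varepsilon_j$ change by bounded factors. This affects only the constant in Lemma 1, so $\mathbb E\,\mathcal E(\hat P_{b_0})\lesssim R_n(g)$.

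Put $\Delta_b=\hat P_b-P^*$ and $\xi=\max_b|\langle S'-\Sigma,\Delta_b\rangle|/\|\Delta_b\|_F$, with $0/0=0$. Then $\mathbb E\xi^2\lesssim\log^d(np)/n$, and
$$\mathcal E(\hat P_{\hat b})\le\mathcal E(\hat P_{b_0})+\xi\big(\|\Delta_{\hat b}\|_F+\|\Delta_{b_0}\|_F\big).$$
By (2) and (4),
$$n^{-1/2}\|\Delta_b\|_F^2\le\mathcal E(\hat P_b)+2n^{-1/2}\,\#\{j:g_j<n^{-1/2}\}\le\mathcal E(\hat P_b)+4R_n(g).$$
Using $2\xi\|\Delta_b\|_F\le\sqrt n\,\xi^2+n^{-1/2}\|\Delta_b\|_F^2$, we obtain
$$\mathbb E\,\mathcal E(\hat P_{\hat b})\lesssim R_n(g)+\log^d(np)/\sqrt n .$$
Finally, $p\ge\sqrt n$ implies $N(\sqrt n)\ge n^c$ for some $c\in(0,1/2]$. Hence $R_n(g)\gtrsim pn^{c-1}$, which dominates the last term. ∎

One may also want to fix the transform before choosing the number of components.

**Proposition 10** *If $\theta\le1$, one ordered basis, computed in polynomial time without knowing $q$, has the following property. For every $q$, every $g$ and every $\Sigma\in\mathscr B_\alpha(q,g)$, its first $q$ vectors have expected excess error at most $C\log(2p)R_n(g)$.*

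**Proof** Run the procedure of Section 2.2 with the nonempty windows $(t2^s,(t+2)2^s]\cap[1,p]$, where $0\le s\le\lceil\log_2p\rceil$ and $t\ge0$ are integers. Order them first by $s$ and then by $t$.

Fix $q$. A pair of indices in $J_\ell$ uses a window with $s\le\ell+2$, and $J_\ell$ meets $O(2^{\ell-s})$ windows at each such scale. For $\theta\le1$ the maximum in (3) is attained at $V=1$, so $\varepsilon_j$ is nondecreasing in $j$. Lemma 1 therefore gives, conditionally on the earlier rounds,
$$\mathbb E\|P_\ell(\hat\Sigma-\Sigma)P_\ell\|_F^2\lesssim(\ell+3)2^\ell\varepsilon^2_{2^\ell}(m).$$
Apply Appendix A with $\Lambda=C\log(2p)$. ∎

## 5. Conclusions

We have determined how accurately a spatial field with decaying covariances can be compressed by a learned projection of rank proportional to the grid size. A single taper does not attain the optimal rate, but tapers fitted to spectral windows around the cutoff do.

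Two questions remain open. For $q=o(p)$, Theorems 3 and 5 still hold but need not match. We also do not know whether the logarithm and the restriction $\theta\le1$ in Proposition 10 are necessary.

## Appendix A. Proof of Theorem 3

Put $P_{-1}=0$ and $Q_\ell=P_\ell-P_{\ell-1}$. We prove that $\mathbb E\,\mathcal E(\hat P)\le C\Lambda R_n(g)$ whenever $\Lambda\ge1$ and every round satisfies, conditionally on the earlier rounds,
$$\mathbb E\|Q_\ell(\hat\Sigma-\Sigma)P_\ell\|_F^2\le\Lambda\,2^\ell\varepsilon_{2^\ell}^2(m)\quad\text{for all }\ell. \tag{10}$$
Here $m$ is the batch size. For the estimator of Section 2.2 we have $Q_\ell\hat\Sigma P_\ell=Q_\ell S_{P_\ell}P_\ell$, and the batch is independent of the current basis. Thus Lemma 1 gives (10) with a constant $\Lambda$.

**A loss for ordered bases.** Take $\mu$ from the gap condition, and put $A=\Sigma-\mu I$ and $z_i=\lambda_i-\mu$. For an ordered orthonormal basis $v$, define
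$$\mathcal D(v)=\Big\|\psi(A)-\sum_k\psi(z_k)v_kv_k^\top\Big\|_F^2=\sum_{i,k}\langle u_i,v_k\rangle^2\big(\psi(z_i)-\psi(z_k)\big)^2 .$$
This loss is at most $2p$, and it has three further properties.

(a) The projection onto $v_1,\dots,v_q$ has excess error at most $\mathcal D(v)$. Indeed, (2) is the sum of $\langle u_i,v_k\rangle^2|z_i|$ over pairs $i,k$ on opposite sides of the cutoff. For such pairs, $(\psi(z_i)-\psi(z_k))^2\ge|z_i|$.

(b) The matrices $H=|A|^{1/2}$ and $H_v=\sum_k|z_k|^{1/2}v_kv_k^\top$ satisfy $\|H-H_v\|_F^2\le\mathcal D(v)$. This follows from the same double-sum expansion.

(c) If $v'$ is an ordered eigenbasis of a symmetric matrix $B$, then $\mathcal D(v')\le4\|\psi(B)-\psi(A)\|_F^2$. To see this, recall the inequality of Hoffman and Wielandt (1953): the Euclidean distance between the ordered eigenvalues of two symmetric matrices is at most their Frobenius distance. Since $\psi$ is increasing, it gives
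$$\Big\|\psi(B)-\sum_k\psi(z_k)v_k'v_k'^\top\Big\|_F\le\|\psi(B)-\psi(A)\|_F ,$$
and the triangle inequality proves (c).

**One round.** Condition on the current basis $v$, and let $v'$ be the next one. Write
$$\hat\Sigma-\Sigma=\sum_\ell(E_\ell+E_\ell^\top),\qquad E_\ell=Q_\ell(\hat\Sigma-\Sigma)(P_{\ell-1}+Q_\ell/2).$$
The matrix $E_\ell$ has rank at most $2^{\ell+1}$, and $\mathbb E\|E_\ell\|_F^2$ is bounded by the right side of (10).

Let $\mathcal L=\{\ell:g_{2^\ell}\ge\varepsilon_{2^\ell}(m)\}$. The matrix $H_v$ commutes with $Q_\ell$ and is at least $\sqrt{g_{2^\ell}}$ on its range. These ranges are orthogonal, so there is a matrix $Y$ with
$$H_vY=\sum_{\ell\in\mathcal L}E_\ell,\qquad\|Y\|_F^2\le\sum_{\ell\in\mathcal L}\|E_\ell\|_F^2/g_{2^\ell} .$$
For $\ell\notin\mathcal L$ we use $\|E_\ell\|_1\le2^{(\ell+1)/2}\|E_\ell\|_F$. It follows that
$$\mathbb E\Big[\|Y\|_F^2+\sum_{\ell\notin\mathcal L}\|E_\ell\|_1\Big]\lesssim\Lambda\sum_\ell\frac{2^\ell\varepsilon_{2^\ell}^2(m)}{g_{2^\ell}+\varepsilon_{2^\ell}(m)}\lesssim\Lambda R_m(g). \tag{11}$$
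The last step compares term $\ell$ with the terms $2^{\ell-1}<j\le2^\ell$ of (3).

Now $B=\hat\Sigma-\mu I$ has the form required by Lemma 2, with
$$M=(H_v-H)Y+Y^\top(H_v-H)+\sum_{\ell\notin\mathcal L}(E_\ell+E_\ell^\top).$$
By (b),
$$\|M\|_1\le2\sqrt{\mathcal D(v)}\,\|Y\|_F+2\sum_{\ell\notin\mathcal L}\|E_\ell\|_1 .$$
Apply (c), Lemma 2, and the inequality $C\sqrt{\mathcal D}\,\|Y\|_F\le\mathcal D/4+C^2\|Y\|_F^2$. Together with (11), they give
$$\mathbb E[\mathcal D(v')\mid v]\le\tfrac14\mathcal D(v)+C_1\Lambda R_m(g). \tag{12}$$

**Iteration.** We may assume $C_1\ge1$. Since $\varepsilon_j(1)=1$, the initial basis satisfies $\mathcal D\le2p\le4R_1(g)$. Also $R_{m/2}(g)\le2R_m(g)$. Induction using (12) shows that $\mathbb E\,\mathcal D\le2C_1\Lambda R_m(g)$ after the batch of size $m$. The last batch has $m\ge n/4$, so (a) and (4) complete the proof. ∎

## Appendix B. Proof of Lemma 4

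Let $\pi_0$ be the uniform distribution on all $h\times h$ sign matrices. Under $\pi_0$, we have $\|Z\|\le C(\sqrt h+t)$ with probability at least $1-2\exp(-t^2)$ (Vershynin, 2018, Theorem 4.4.5). Thus $\log(1/\pi_0(\mathcal Z_h))\le CK^{-4}$ for large $K$.

If $\kappa\le1/(8K)$, the covariance matrices $I/2+A_Z$ and $I/2+A_0$ have eigenvalues in $[1/4,3/4]$. The mutual information between $Z$ and the data is therefore at most
$$n\max_Z KL\big(N(0,I/2+A_Z),N(0,I/2+A_0)\big)\le Cn\eta^2h^2=C\kappa^2h^2 .$$
The expected divergence of the posterior from $\pi_0$ equals this mutual information plus $\log(1/\pi_0(\mathcal Z_h))$. Since $\pi_0$ is a product measure, this divergence is at least the sum of the marginal divergences. By Pinsker's inequality, that sum is at least $\|\bar Z\|_F^2/2$. Choosing first $K$ large and then $\kappa_0$ small, we obtain
$$\mathbb E\|\bar Z\|_F^2\le C\kappa^2h^2+CK^{-4}\le\zeta^2h^2,\qquad\zeta=1/(2K).$$

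The singular values of $Z\in\mathcal Z_h$ satisfy $\sum_is_i^2=h^2$ and $\eta s_i\le Ke$. Hence
$$\operatorname{tr}(A_Z)_+-hG=\sum_i\frac{\eta^2s_i^2}{\sqrt{G^2+\eta^2s_i^2}+G}\ge\frac{he^2}{K(G+e)} .$$
On the other hand, Jensen's inequality gives
$$\mathbb E\operatorname{tr}(A_{\bar Z})_+-hG\le h\big(\sqrt{G^2+\zeta^2e^2}-G\big)\le\frac{h\zeta^2e^2}{G+\zeta e}\le\frac{he^2}{2K(G+e)} .$$
Subtracting proves the lemma. ∎

## Appendix C. Proof of Theorem 8

Put
$$\nu=\max\{1,1/\theta-1\},\qquad\beta=\frac{2\nu(2-\theta)}{\theta(2\nu+1)},$$
so that $\tau=\beta/(1+\beta)$. Choose a power of two $L\asymp n^{1/(1+\beta)}$. Then $L/n\asymp L^{-\beta}\asymp n^{-\tau}$.

**Wide windows: $L<w\le n$.** Each row of $W$ has $O(w)$ nonzero entries and at least $cw$ off-diagonal entries equal to one. Averaging over subsets shows that some set $J$ of $q$ sites satisfies $\sum_{x\in J,y\notin J}W_{xy}^2\gtrsim pw$.

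Let $P^*$ be the coordinate projection onto $J$, and take $\Sigma=(I+P^*)/2$. This matrix belongs to the class. With $\Delta=P^*-P_w$, we have $\mathcal E(P_w)=\|\Delta\|_F^2/4$.

Put $\Xi=T-\Sigma$, and write $[\cdot,\cdot]$ for the commutator. Then
$$\mathbb E\|[\Xi,P^*]\|_F^2\gtrsim\frac{pw}n,\qquad\mathbb E\operatorname{tr}\Xi^4\lesssim\frac{pw^2}{n^2}+\frac{pw^3}{n^3}\lesssim\frac{pw}n .$$
The first bound follows from the choice of $J$. For the second, expand the trace over closed walks of length four. Entries of $S$ indexed by different unordered pairs are uncorrelated, so only $O(pw^2)$ walks contribute products of covariances, each of size $O(n^{-2})$. Each of the $O(pw^3)$ walks contributes a fourth cumulant of size $O(n^{-3})$.

Since $T$ commutes with $P_w$ and $\Sigma$ commutes with $P^*$, we have $[\Xi,P^*]=[T,\Delta]$. Split $\Xi$ into its spectral parts with eigenvalues of absolute value at most $t$ and greater than $t$. Using $\|\Delta\|\le1$, we get
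$$\|[T,\Delta]\|_F\le2(1+t)\|\Delta\|_F+2(\operatorname{tr}\Xi^4)^{1/2}/t .$$
Square, take expectations, and choose $t$ to be a large constant. This gives $\mathbb E\|\Delta\|_F^2\gtrsim pw/n\gtrsim pn^{-\tau}$.

**Narrow windows: $w\le L$.** Use the cells of volume $L$ from Section 3.2, with sides $b_s$. Some direction satisfies $w_s\le b_s$, say $s=1$. Choose a power of two $V\asymp L^{\beta/(2\nu)}$ with $2\le V\le L$. This is possible because $\beta\le2\nu$.

Cut the subgrid into slabs that are one cell thick in direction 1, and select some disjoint quadruples of consecutive slabs. In each selected quadruple, give the second and fourth slabs variance zero. Call the first and third slabs *active*, and pair each cell of the first with its translate in the third. For a small constant $\kappa$, select enough quadruples that the number $p_a$ of active sites satisfies
$$p_a\asymp pV^{1-\nu},\qquad p_a\le\kappa pV^{1-\nu}/10 .$$
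This is possible on a large grid.

On the active sites, define $\Sigma^\pm=I/2+A^\pm$ as follows. Each Haar vector of volume $U\le V$ is an eigenvector of $A^\pm$ with eigenvalue $\kappa U^{-\nu}$. In a pair of cells, the remaining space is spanned by the normalized indicators of the subcells of volume $V$. On this space, let
$$A^\pm=\pm\kappa V^{-\nu}\begin{pmatrix}0&O\\O^\top&0\end{pmatrix},$$
where $O$ is a Hadamard matrix of order $L/V$, normalized to be orthogonal. Sites outside the selected quadruples are independent with variance $0$ or $1$, chosen so that exactly $q$ eigenvalues exceed $1/2$. This can be arranged because $2p_a\le p/5$.

We check the decay condition. On a large grid, (8) gives $D_U\lesssim U^{1/\theta}$ for $U\le L$. If the smallest common cell of two active sites has volume $U\le V$, their covariance is $O(\kappa U^{-\nu-1})=O(\kappa U^{-1/\theta})$. The covariances between paired cells have absolute value
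$$\kappa V^{-\nu-1/2}L^{-1/2}\asymp\kappa L^{-1/\theta},$$
and $a_{xy}\gtrsim L^{-1/\theta}$ for these pairs. All other off-diagonal entries vanish. Hence $\Sigma^\pm\in\mathscr B_\alpha$ for small $\kappa$.

Next we check the gap condition with $\mu=1/2$. For a power of two $2\le U\le V$, the number of eigenvalues within distance $\kappa U^{-\nu}$ of $1/2$ is $2p_a/U\le p\kappa U^{-\nu}$. The inactive sites give eigenvalues at distance $1/2$. Thus $|\lambda_i-1/2|\ge c_0j(i)/p$ for all $i$.

Reversing the sign of the field on all third slabs exchanges $\Sigma^+$ and $\Sigma^-$. It leaves $T$ unchanged, because the taper does not reach across the slabs of variance zero. Therefore $T$ has the same distribution under both matrices. Extend $A^\pm=\Sigma^\pm-I/2$ to the whole grid, and let $\bar A=(A^++A^-)/2$. Every projection of rank $q$ computed from $T$, including $P_w$, has average risk over the two matrices at least
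$$\operatorname{tr}(A^+)_+-\operatorname{tr}\bar A_+=\kappa V^{-\nu}\,\frac{p_a}{2V}\asymp pV^{-2\nu}\asymp pn^{-\tau}.$$
This completes the proof. ∎

## References

O. Al-Ghattas, J. Chen, D. Sanz-Alonso, and N. Waniorek. Optimal estimation of structured covariance operators. arXiv:2408.02109, 2024.

H. Araki and S. Yamagami. An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.*, 81, 1981.

J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.*, 35, 2007.

P. J. Bickel and E. Levina. Regularized estimation of large covariance matrices. *Ann. Statist.*, 36, 2008.

G. Blanchard, O. Bousquet, and L. Zwald. Statistical properties of kernel principal component analysis. *Machine Learning*, 66, 2007.

M. Buehner and A. Shlyaeva. Scale-dependent background-error covariance localisation. *Tellus A*, 67, 2015.

T. T. Cai and M. Yuan. Minimax and adaptive estimation of covariance operator for random variables observed on a lattice graph. *J. Amer. Statist. Assoc.*, 111, 2016.

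T. T. Cai, C.-H. Zhang, and H. H. Zhou. Optimal rates of convergence for covariance matrix estimation. *Ann. Statist.*, 38, 2010.

T. T. Cai, Z. Ma, and Y. Wu. Sparse PCA: optimal rates and adaptive estimation. *Ann. Statist.*, 41, 2013.

A. J. Hoffman and H. W. Wielandt. The variation of the spectrum of a normal matrix. *Duke Math. J.*, 20, 1953.

K. Lee, K. Lee, and J. Lee. Estimation of conditional mean operator under the bandable covariance structure. arXiv:2103.06420, 2021.

Y. Li, A. A. Ding, and J. Dy. Rate optimal estimation for high dimensional spatial covariance matrices. *Proceedings of Machine Learning Research*, 77:208–223, 2017.

E. Mammen and A. B. Tsybakov. Smooth discrimination analysis. *Ann. Statist.*, 27, 1999.

C. Milbradt and M. Wahl. High-probability bounds for the reconstruction error of PCA. arXiv:1909.10787, 2019.

R. T. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Comm. Math. Phys.*, 16, 1970.

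M. Reiß and M. Wahl. Nonasymptotic upper bounds for the reconstruction error of PCA. *Ann. Statist.*, 48, 2020.

É. Ricard. Hölder estimates for the noncommutative Mazur maps. *Arch. Math.*, 104, 2015.

H.-X. Sun, S. X. Chen, and Y. Qiu. Localization estimator for high dimensional tensor covariance matrices. arXiv:2601.06989, 2026.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

V. Q. Vu and J. Lei. Minimax sparse principal subspace estimation in high dimensions. *Ann. Statist.*, 41, 2013.
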